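# The Risk of Kernel Methods with Tuned Hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods miss the minimax rate on spatially inhomogeneous and on compositional functions, but the known proofs require the kernel to be fixed before the labels are seen. We determine how much of this gap tuning can close. For every function class, choosing among $2^k$ linear estimators is equivalent to choosing among $2^k$ subspaces, up to constant factors and an additive $k/n$. This yields the exact rate, for every $k$, on Besov balls and on generalized additive models in $d$ variables. For the latter, tuning does not improve the rate until $k\asymp n^{1/(d+2)}$, and the minimax rate requires $k\gtrsim n^{1/3}$. The lower bounds extend to real hyperparameters under any tuning rule, and to hierarchical Gaussian process priors.

## 1. Introduction

Let $H=L^2([0,1]^d)$, and suppose that we observe
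$$Y=f+n^{-1/2}\xi,$$
where $f\in H$ is unknown and $\xi$ is Gaussian white noise. The risk of an estimator $\hat f$ is $\mathbb E\|\hat f-f\|^2$. An estimator is *linear* if it equals $AY$ for a Hilbert–Schmidt operator $A$.

Kernel ridge regression with a positive semidefinite Hilbert–Schmidt kernel operator $K$ is the linear estimator $A_KY$, where
$$A_K=K(K+n^{-1}I)^{-1}.$$
The ridge parameter is absorbed into the scale of $K$. When $K$ has finite trace, $A_KY$ is also the posterior mean under the Gaussian process prior $N(0,K)$.

Linear estimators are polynomially suboptimal on inhomogeneous Besov balls (Donoho and Johnstone, 1998). This fact separates kernel methods from deep networks (Suzuki, 2019) and limits every Gaussian prior (Agapiou and Wang, 2024). For generalized additive models, Giordano, Ray and Schmidt-Hieber (2022) prove that every Gaussian prior has risk at least of order $n^{-(d+2)/(2d+2)}$, while the minimax risk is $n^{-2/3}$.

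In practice $K$ has hyperparameters, which are fitted to $Y$ by cross validation, marginal likelihood or a hyperprior. The estimator is then nonlinear, and these bounds do not apply. Their usual hard instances also become easy: they consist of polynomially many orthogonal functions, and $O(\log n)$ bits of tuning can name the right one. Lower bounds exist for particular families tuned by marginal likelihood (Rousseau and Szabó, 2017), and simulations suggest that hierarchical Gaussian priors still lose on inhomogeneous targets (Dolmeta and Giordano, 2026). To our knowledge the general question has remained open. Does the gap survive tuning, and how many hyperparameters does it take to close it?

We show that it survives, and we find the rate attainable with $k$ bits of tuning. For example, for $1\le k\le n^{1/3}$:

| Class | Fixed kernel | $k$ bits of tuning | Minimax |
|---|---|---|---|
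| Bounded variation, $d=1$ | $n^{-1/2}$ | $(nk)^{-1/2}$ | $n^{-2/3}$ |
| Generalized additive | $n^{-2/(d+2)}$ | $\min\{n^{-2/(d+2)},k^{-2}\}$ | $n^{-2/3}$ |

A regular family with $q$ real hyperparameters obeys the lower bound for $k\asymp q\log n$.

### 1.1 The Risk of a Linear Estimator

Write $P_V$ for the orthogonal projection onto a finite-dimensional subspace $V$. Least squares on $V$ has risk
$$\mathrm{Risk}_f(V)=\mathrm{dist}(f,V)^2+\frac{\dim V}{n}.$$
Rounding the shrinkage factors of a diagonal estimator at $1/2$ gives a projection with at most four times the risk. Donoho, Liu and MacGibbon (1990) make this comparison for minimax risks, and Dhillon, Foster, Kakade and Ungar (2013) make it for ridge regression at every target. Tuning can exploit lucky noise, so we need a version that holds with exponentially high probability, for arbitrary operators.

**Lemma 1.** *For every Hilbert–Schmidt $A$ there is a finite-dimensional subspace $V$ such that, for all $f\in H$ and $u>0$, with probability at least $1-2e^{-u}$,*
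$$\mathrm{Risk}_f(V)\le 16\|AY-f\|^2+38u/n .$$

All lemmas are proved in the appendix.

## 2. Tuned Linear Estimators

For a class $\mathcal F\subset H$ and an integer $k\ge0$, define
$$R_k(\mathcal F)=\inf_{A_1,\dots,A_{2^k}}\ \inf_{\hat\jmath}\ \sup_{f\in\mathcal F}\mathbb E\|A_{\hat\jmath(Y)}Y-f\|^2,$$
where $\hat\jmath$ ranges over all selection rules. Thus $R_0$ is the linear minimax risk. We compare $R_k$ with
$$W_k(\mathcal F)=\inf_{V_1,\dots,V_{2^k}}\ \sup_{f\in\mathcal F}\ \min_j\mathrm{Risk}_f(V_j),$$
a penalized form of the nonlinear Kolmogorov width of Temlyakov (1998).

**Theorem 2.** *(Tuning Is Subspace Selection) There is a universal constant $C$ such that, for every $\mathcal F$ and $k\ge1$,*
$$W_k\le16R_k+114\,k/n\qquad\text{and}\qquad R_k\le C(W_k+k/n).$$

**Proof.** Round each $A_j$ to a subspace $V_j$ by Lemma 1, applied with $k+u$ in place of $u$. By a union bound, with probability at least $1-2e^{-u}$,
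$$\min_j\mathrm{Risk}_f(V_j)\le16\min_j\|A_jY-f\|^2+38(k+u)/n .$$
Integrating over $u$ gives
$$\min_j\mathrm{Risk}_f(V_j)\le16\,\mathbb E\|A_{\hat\jmath}Y-f\|^2+38(k+2)/n,$$
which proves the first inequality.

The second follows from the model selection theorem of Birgé and Massart (2001). It states that, for weights $x_j\geq 0$ with $\sum_je^{-x_j}\le1$, a penalized choice among the estimators $P_{V_j}Y$ has risk at most $C\min_j\{\mathrm{Risk}_f(V_j)+(x_j+1)/n\}$. Take $x_j=k$. ∎

We now compute $R_k$ for two classes. From here on, $c$, $C$ and the constants implicit in $\asymp$ and $\lesssim$ are positive and depend only on the parameters of the class.

**Besov balls.** List an orthonormal basis of $H$ in blocks $(\varphi_{jl})_{l\le2^j}$, $j\ge0$, and let $\theta_j$ be the coefficient vector of $f$ in block $j$. For $1\le p<2$ and $a>0$, set
$$\mathcal B=\{f:\|\theta_j\|_p\le2^{-aj}\text{ for all }j\},\qquad \tau=\frac1p-\frac12,\qquad t=a+\tau .$$
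For a sufficiently regular wavelet basis this is a ball of $B^{td}_{p,\infty}$, up to constants in the radius. Define
$$r_*=n^{-2t/(2t+1)},\qquad r_k=\max\big\{r_*,\ (k^\tau n^a)^{-2/(2a+1)}\big\}.$$
Our lower bounds use only one block. The results therefore also hold for every third Besov index, and for bounded variation, which lies between $B^1_{1,1}$ and $B^1_{1,\infty}$.

**Generalized additive models.** For $d\ge2$, let $\mathcal G$ consist of the functions
$$f(x)=h\big(g_1(x_1)+\dots+g_d(x_d)\big),$$
where $h$ and the $g_i$ are 1-Lipschitz and bounded by 1. Define
$$r_*=n^{-2/3},\qquad r_k=\max\big\{r_*,\ \min\{n^{-2/(d+2)},k^{-2}\}\big\}.$$

In both cases put $k_*=nr_*$, so that $r_k=r_*$ for $k\ge k_*$. Every estimator has worst-case risk at least $cr_*$, by the standard hypercube bound (Tsybakov, 2009) applied to one block of $\mathcal B$ or to the Lipschitz functions of $x_1$.

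**Lemma 3.** *Let $\mathcal F$ be $\mathcal B$ or $\mathcal G$. There is $c_1\in(0,1)$ with the following property. For $1\le k\le k_*$, there are a subspace $H_1$ of finite dimension $D\ge nr_k$ and a random $f\in\mathcal F\cap H_1$ with $\|f\|^2\le r_k$, such that every subspace $V$ with $\dim V\le c_1D$ satisfies*
$$\mathbb P\big(\mathrm{dist}(f,V)^2\le c_1r_k\big)\le2^{-k-2}.$$

**Lemma 4.** *For both classes $W_0\le Cr_1$, and there is an integer $C_0$ such that $W_{C_0k}\le Cr_k$ for $1\le k\le k_*$.*

**Theorem 5.** *(Exact Rates) For $\mathcal F=\mathcal B$ or $\mathcal G$ and all $n,k\ge1$,*
$$R_k(\mathcal F)\asymp r_k .$$

**Proof.** We always have $R_k\ge cr_*$, so for the lower bound assume $k\le k_*$. Given $2^k$ subspaces, Lemma 3 and a union bound provide an $f\in\mathcal F$ with $\mathrm{dist}(f,V_j)^2>c_1r_k$ whenever $\dim V_j\le c_1D$. The other subspaces have $\dim V_j/n>c_1r_k$. Hence $W_k\ge c_1r_k$. Since $k/n\le r_*\lesssim R_k$, Theorem 2 gives $r_k\lesssim R_k$.

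For the upper bound, note that multiplying $k$ by a constant changes $r_k$ by at most a constant factor. If $k<C_0$, then $R_k\le W_0\lesssim r_k$. Otherwise let $k'=\min\{\lfloor k/C_0\rfloor,\lfloor k_*\rfloor\}$. Theorem 2 and Lemma 4 give
$$R_k\le R_{C_0k'}\lesssim r_{k'}+k'/n\lesssim r_k.\qquad∎$$

## 3. Kernel Ridge Regression with Real Hyperparameters

A single real parameter can encode arbitrarily many bits, so counting hyperparameters requires some regularity. For $q\ge1$ and $L\ge2$, call a family $\mathcal K$ of kernels *$(q,L)$-regular* if, for every $0<\epsilon\le1$, it contains an $\epsilon$-net of size at most $(L/\epsilon)^q$ in the Hilbert–Schmidt norm. This norm is the $L^2$ norm of the kernel function.

A family with $q\le n$ parameters, whose ranges and Lipschitz constants are polynomial in $n$, is $(q,n^{O(1)})$-regular. Examples include squared exponential kernels with a learned metric, spectral mixtures, and deep kernels of fixed depth.

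We use the continuous version of the process $K\mapsto A_KY$, which exists by the entropy condition. The next theorem covers every way of selecting or averaging its values, even by an oracle who knows $f$.

**Theorem 6.** *(Any Tuning Rule) Let $\mathcal F=\mathcal B$ or $\mathcal G$, let $\mathcal K$ be $(q,L)$-regular, and suppose that*
$$k:=\lceil q\log_2(Ln^2)\rceil\le ck_* .$$
*There is an $f\in\mathcal F$ with $\|f\|^2\le r_k$ such that, with probability at least $1-Ce^{-cnr_k}$,*
$$\|g-f\|^2\ge cr_k\qquad\text{for all }g\in\overline{\mathrm{conv}}\{A_KY:K\in\mathcal K\}.$$

**Proof.** We find one hyperplane that separates $f$ from all the estimates. Write $r=r_k$, take $H_1$ from Lemma 3, and let $P$ be the projection onto $H_1$. Enlarging $C$ lets us assume that $n$ is large. Let $\mathcal N_i\subset\mathcal K$ be a $2^{-i}n^{-2}$-net with at most $2^{k(i+1)}$ elements.

*Choice of $f$.* For $K\in\mathcal N_0$, let $V_K$ be spanned by the eigenvectors of $PA_KP$ with eigenvalue at least $1/2$. Since $0\preceq A_K\preceq I$, every $f\in H_1$ satisfies
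$$\langle f,(I-A_K)f\rangle\ge\tfrac12\mathrm{dist}(f,V_K)^2,\qquad \mathrm{tr}(PA_K)\ge\tfrac12\dim V_K .$$
By Lemma 3 and a union bound, we can fix $f\in\mathcal F\cap H_1$ with $\|f\|^2\le r$ and
$$\frac{\langle f,(I-A_K)f\rangle}{r}+\frac{\mathrm{tr}(PA_K)}{D}\ge\frac{c_1}{2}\qquad\text{for all }K\in\mathcal N_0. \tag{1}$$

*The hyperplane.* Put $v=(\sqrt n/D)P\xi-f/r$. With probability at least $1-e^{-D/2}$ we have $\|P\xi\|\le2\sqrt D$, and hence $\|v\|\le3/\sqrt r$. For $A=A_K$,
$$\langle v,AY-f\rangle=\frac{\langle f,(I-A)f\rangle}{r}+\frac{\langle P\xi,A\xi\rangle}{D}-\Big\langle\frac{Af}{r\sqrt n}+\frac{\sqrt n}{D}P(I-A)f,\ \xi\Big\rangle .$$
The last term is a centered Gaussian with standard deviation at most $2/\sqrt{nr}$. The middle term has mean $\mathrm{tr}(PA)/D$. By (G2) in the appendix, it falls more than $(2\sqrt{Du}+2u)/D$ below its mean with probability at most $e^{-u}$.

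Take $u=\eta nr$, where $7\sqrt\eta=c_1/4$. Except with probability $2e^{-u}$, the two deviations together cost at most $2\sqrt{2\eta}+2\sqrt\eta+2\eta\le c_1/4$. We may assume $k\le\eta k_*/2\le u/2$. Then (1) shows that, with probability at least $1-2e^{-u/2}$,
$$\langle v,A_KY-f\rangle\ge c_1/4\qquad\text{for all }K\in\mathcal N_0. \tag{2}$$

*Passing from the net to the family.* The resolvent identity gives $\|A_K-A_{K'}\|_{\rm HS}\le n\|K-K'\|_{\rm HS}$. For $i\ge1$, consider the differences $\Delta=A_K-A_{K'}$ with $K\in\mathcal N_i$, $K'\in\mathcal N_{i-1}$ and $\|K-K'\|_{\rm HS}\le3\cdot2^{-i}n^{-2}$. There are at most $e^{3in}$ of them.

Apply (G1) to each with $u=4in$. With probability at least $1-2e^{-n}$, all these differences, at all levels, satisfy
$$\|\Delta Y\|\le5\sqrt i\,\|\Delta\|_{\rm HS}\le15\sqrt i\,2^{-i}/n .$$
Summing over $i$, every $A_KY$ lies within $30/n$ of some $A_{K'}Y$ with $K'\in\mathcal N_0$.

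Since $30\|v\|/n\le90/\sqrt n$, inequality (2) holds on all of $\mathcal K$ with $c_1/8$ in place of $c_1/4$. It then holds on the closed convex hull, and Cauchy–Schwarz gives $\|g-f\|\ge c_1\sqrt r/24$. ∎

The theorem is sharp up to the logarithm in $k$. The kernel $K=nP_V$ has $A_K=\frac{n^2}{n^2+1}P_V$, so a family of $2^k$ kernels attains the rate of Theorem 5. Any such family is $(k,2)$-regular.

**Corollary 7.** *(Hierarchical Gaussian Processes) In the setting of Theorem 6, suppose that the kernels have finite trace. Draw $K$ from any hyperprior on $\mathcal K$, and then draw the function from $N(0,K)$. On the event of Theorem 6, the posterior mean has squared error at least $cr_k$, and*
$$\Pi\big(g:\|g-f\|^2\le cr_k/4\ \big|\ Y\big)\le e^{-cnr_k/8}.$$

**Proof.** The posterior is a mixture of the Gaussians $N(A_KY,A_K/n)$, so its mean lies in the closed convex hull above. Each component has covariance at most $I/n$ and a center at distance at least $\sqrt{cr_k}$ from $f$. Apply the Gaussian tail bound along the line from that center to $f$. ∎

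The mass of this ball also tends to zero for hyperpriors that leave $\mathcal K$, provided that $\Pi(K\notin\mathcal K)\le e^{-n}\Pi(\|g\|\le1/2)$. Indeed, by Jensen's inequality, the integrated likelihood ratio against $f$ is at least $\Pi(\|g\|\le1/2)e^{-n/2-O_P(\sqrt n)}$. The contribution from $K\notin\mathcal K$ has expectation $\Pi(K\notin\mathcal K)$, so it is negligible. This covers the random bandwidth prior of van der Vaart and van Zanten (2009).

On $\mathcal G$, even infinitely many hyperparameters do not help if they only control the eigenvalues of the kernel.

**Theorem 8.** *(Free Eigenvalues) Fix $1\le k\le n^{1/3}$ and any $2^k$ orthonormal bases of $H$. There is an $f\in\mathcal G$ such that, with probability at least $1-e^{-cnr_k}$, every element of $H$ of the form*
$$\sum_jw_j\langle Y,\varphi_j\rangle\varphi_j,\qquad w_j\ge0,$$
*with $(\varphi_j)$ one of these bases, has squared distance at least $cr_k$ from $f$.*

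The proof is in the appendix. The theorem applies to periodic stationary kernels with a freely learned spectrum. It also applies to thresholding, and to posterior means under Laplace and horseshoe priors, in any fixed basis. Earlier bounds of order $n^{-2/(d+2)}$ concern wavelet series estimators (Schmidt-Hieber, 2020) and Gaussian wavelet priors (Giordano, Ray and Schmidt-Hieber, 2022).

## 4. Conclusion

The polynomial gap between kernel methods and minimax estimators survives hyperparameter tuning. Closing it takes order $n^{d/(2s+d)}$ bits on a Besov ball of smoothness $s$ with $p<2$, and order $n^{1/3}$ bits on generalized additive models. Up to a logarithm, it takes the same number of real hyperparameters. This is the order of the number of parameters in a minimax estimator itself.

Our matching upper bounds and Bayesian results are for the white noise model. The appendix extends the lower bound for selection to regression with an arbitrary design.

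## Appendix A.

We use three standard inequalities (see Boucheron, Lugosi and Massart, 2013, Theorem 5.6, Example 2.12 and Theorem 6.10).

- **(G1)** For Hilbert–Schmidt $B$, $\ \mathbb P(\|B\xi\|>\|B\|_{\rm HS}+\|B\|_{\rm op}\sqrt{2u})\le e^{-u}$.
- **(G2)** For finite-rank $B$, $\ \mathbb P(\langle\xi,B\xi\rangle<\mathrm{tr}B-2\|B\|_{\rm HS}\sqrt u-2\|B\|_{\rm op}u)\le e^{-u}$.
- **(G3)** If $F$ is convex and $\ell$-Lipschitz on $[-1,1]^N$ and $\varepsilon$ is a vector of independent signs, then $\mathbb P(F(\varepsilon)>\mathbb EF+s)\le e^{-s^2/(8\ell^2)}$.

We also need a small ball bound. If $B$ has at least $m$ singular values that are at least $\eta$, then for every fixed vector $b$,
$$\mathbb P\big(\|b+n^{-1/2}B\xi\|^2<\eta^2(m/2-u)/n\big)\le e^{-u}. \tag{3}$$
To see this, use $\mathbb Ee^{-(x+sZ)^2}\le(1+2s^2)^{-1/2}$ for a standard normal $Z$ in each singular direction. It gives
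$$\mathbb E\exp\big(-n\|b+n^{-1/2}B\xi\|^2/\eta^2\big)\le3^{-m/2}\le e^{-m/2},$$
and Markov's inequality yields (3).

**Proof of Lemma 1.** Let $S=I-A$ and $e=AY-f=-Sf+n^{-1/2}A\xi$. Let $V$ be spanned by the eigenvectors of $S^*S$ with eigenvalue at most $1/4$. It is finite-dimensional because $S^*S-I$ is compact.

For the variance, every $x\in V$ satisfies $\|Ax\|\ge\|x\|/2$. So $A$ has at least $\dim V$ singular values that are at least $1/2$. By (3), with probability at least $1-e^{-u}$,
$$\dim V/n\le8\|e\|^2+2u/n .$$

For the bias, put $g=(I-P_V)f$ and $w=S(S^*S)^{-1}g$, with the inverse taken on $V^\perp$. Then
$$S^*w=g,\qquad\|w\|\le2\|g\|,\qquad\|A^*w\|=\|w-g\|\le3\|g\|.$$
With probability at least $1-e^{-u}$,
$$2\|g\|\|e\|\ge-\langle w,e\rangle=\|g\|^2-n^{-1/2}\langle A^*w,\xi\rangle\ge\|g\|^2-3\|g\|\sqrt{2u/n}.$$
Hence $\|g\|^2\le8\|e\|^2+36u/n$. Adding the two bounds proves the lemma. ∎

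**Proof of Lemma 3 for $\mathcal B$.** For $k\le k_*$ we have
$$k\le nr_k,\qquad (nr_k)^{-2a}k^{-2\tau}=r_k. \tag{4}$$
Choose powers of two $m\in[48k,96k)$ and $D=2^j\in[96nr_k,192nr_k)$. Let $H_1$ be the span of block $j$, and split that block into $m$ equal groups.

Independently in each group, pick a uniform coordinate and give it the value $\pm m^{-1/2}$ with a uniform sign. Setting the other coordinates to zero defines a unit vector $z\in\mathbb R^D$. Let
$$f=D^{-a}m^{-\tau}\sum_lz_l\varphi_{jl}.$$
Then $\|\theta_j\|_p=D^{-a}$, so $f\in\mathcal B$. By (4), $cr_k\le\|f\|^2\le r_k$.

Suppose $\dim V\le D/16$, and let $Q$ be the matrix of $P_V$ compressed to $H_1$. Then $0\preceq Q\preceq I$, $\mathrm{tr}\,Q\le D/16$, and $\mathrm{dist}(f,V)^2=\|f\|^2(1-z^\top Qz)$.

Condition on the chosen coordinates, and let $G$ be the corresponding principal submatrix of $Q$. For the signs $\varepsilon$ and an independent standard Gaussian vector $\gamma$,
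$$\mathbb Ee^{\varepsilon^\top G\varepsilon/4}=\mathbb Ee^{\gamma^\top G^{1/2}\varepsilon/\sqrt2}\le\mathbb Ee^{\gamma^\top G\gamma/4}=\det(I-G/2)^{-1/2}\le e^{\mathrm{tr}\,G/2}.$$
Now average over the coordinates, using $e^{x/2}\le1+x$ on $[0,1]$. We obtain
$$\mathbb Ee^{mz^\top Qz/4}\le e^{(m/D)\mathrm{tr}\,Q}\le e^{m/16}.$$
Therefore $\mathbb P(z^\top Qz\ge1/2)\le e^{-m/16}\le2^{-k-2}$. ∎

**Proof of Lemma 3 for $\mathcal G$.** We use an oscillating link, as in the plane wave lower bound of Barron (1993). Random inner functions make it produce a random rank-one tensor.

Let $N=\lceil\Lambda\max\{k,n^{1/(d+2)}\}\rceil$, where $\Lambda\ge1$ is a large constant depending on $d$, and let $\delta=1/(2\pi N)$. Then $cr_k\le\delta^2\le r_k$ and $N^d\ge nr_k$.

Let $\psi$ be the 1-periodic function that vanishes at the integers, equals $\pi/2$ on $[1/4,3/4]$, and is linear on the two remaining intervals. Split $[0,1]$ into $N$ equal cells, and let $l(x)$ index the cell containing $x$. For independent signs $\varepsilon_{il}$, set
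$$g_i(x)=\delta\,\varepsilon_{i,l(x)}\psi(Nx),\qquad h(s)=\delta\cos(s/\delta-d\pi/2).$$
These functions are 1-Lipschitz and bounded by 1. The resulting $f\in\mathcal G$ satisfies $|f|\le\delta$ and
$$f(x)=\delta\,\mathrm{Re}\prod_{i=1}^d\Big(\varepsilon_{i,l(x_i)}\sin\psi(Nx_i)-\sqrt{-1}\,\cos\psi(Nx_i)\Big). \tag{5}$$
Take the span of $\cos\psi(N\cdot)$ and the $N$ restrictions of $\sin\psi(N\cdot)$ to cells, and let $H_1$ be its $d$-th tensor power. Then $f\in H_1$ and $N^d\le D\le(2N)^d$.

Formula (5) extends $f$ to all $\varepsilon\in[-1,1]^{d\times N}$. Each factor has modulus at most 1, so the extension is affine and $\delta/\sqrt N$-Lipschitz in each row of $\varepsilon$.

Let $\Phi$ be convex and 1-Lipschitz on $H$. Reveal the rows one at a time, as in Vershynin (2020). The conditional expectation of $\Phi(f)$ given the first $i$ rows is convex and $\delta/\sqrt N$-Lipschitz in row $i$. Applying (G3) to each of the $d$ increments gives
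$$\mathbb P\big(\Phi(f)>\mathbb E\Phi(f)+s\delta\big)\le d\,e^{-s^2N/(8d^2)}. \tag{6}$$

There are $N^d$ cubes on which every $\psi(Nx_i)$ equals $\pi/2$. On the cube indexed by $(l_1,\dots,l_d)$ we have $f=\delta\prod_i\varepsilon_{il_i}$. Let $P_0$ project onto the span of the indicators of these cubes. Then $\|P_0f\|=\rho:=2^{-d/2}\delta$. The products of signs are uncorrelated, so $P_0f$ has second moment operator $(\rho^2/N^d)P_0$.

Suppose $\dim V\le N^d/16$. Put $U=P_0V$ and $\Phi(f)=\|P_Uf\|$, so that $\mathbb E\Phi(f)\le\rho/4$. If $\Lambda$ is large enough, (6) shows that $\Phi(f)\le\rho/2$ except with probability $2^{-k-2}$. On that event,
$$\mathrm{dist}(f,V)^2\ge\mathrm{dist}(P_0f,U)^2\ge3\rho^2/4. \tag{7}$$
This proves the lemma. ∎

**Proof of Lemma 4.** For $\mathcal B$, we modify the compression scheme of Birgé and Massart (2000) so that it selects groups of coefficients. This avoids a logarithmic loss in the number of bits.

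Choose $J$ with $2^J\le nr_k<2^{J+1}$, and keep all blocks $j\le J$. For $i\ge1$, let $m_i=\lfloor k/i^3\rfloor$. If $m_i\ge1$, split block $J+i$ into $4^im_i$ groups, possibly empty, of size at most $\lceil2^{J-i}/m_i\rceil$, and keep any $m_i$ of them. The number of resulting subspaces is at most
$$\prod_i(e4^i)^{m_i}\le2^{6k}.$$
Each has dimension at most $2^{J+1}+\sum_i(2^{J-i}+m_i)\le5nr_k$.

For any $f\in\mathcal B$, one of these subspaces retains the $m_i$ largest coefficients of every block $J+i$. Deleting the $m$ largest entries of a vector $\theta$ leaves squared norm at most $(m+1)^{-2\tau}\|\theta\|_p^2$. By (4), the squared bias is therefore at most
$$\sum_{i\ge1}2^{-2a(J+i)}(i^3/k)^{2\tau}\le Cr_k .$$
Thus $W_{6k}\le Cr_k$. Taking $k=1$ and keeping only the blocks $j\le J$ gives $W_0\le Cr_1$.

For $\mathcal G$, piecewise constants on $N^d$ equal cubes have risk at most $d^2/N^2+N^d/n$. Hence $W_0\le Cn^{-2/(d+2)}$.

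Next, the 1-Lipschitz functions bounded by 1 have a $1/k$-net in the supremum norm with at most $2^{Ck}$ elements. For each tuple $(\tilde g_1,\dots,\tilde g_d)$ from this net, take the span of the indicators of the sets
$$\Big\{x:\ l/k\le\sum_i\tilde g_i(x_i)<(l+1)/k\Big\},\qquad l\in\mathbb Z.$$
Each span has dimension at most $2dk+1$, and every $f\in\mathcal G$ is within $(d+1)/k$ of one of them. So $W_{C_0k}\le C(k^{-2}+k/n)\le Ck^{-2}$ for $k\le n^{1/3}$. Take the better of the two constructions. ∎

**Proof of Theorem 8.** Draw $f$ as in (5), and fix one of the bases. Write $\theta_j=\langle f,\varphi_j\rangle$ and $v_j=\mathbb E\theta_j^2$. Since $\sum_jv_j\le\delta^2$, the set $J=\{j:v_j>16\delta^2/N^d\}$ has at most $N^d/16$ elements. By (7), $\sum_{j\notin J}\theta_j^2\ge3\rho^2/4$ except with probability $2^{-k-2}$.

We show that much of this energy lies in small coefficients. Let $b^2=C_1\delta^2/N^d$ and
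$$\Phi(f)=\Big(\sum_{j\notin J}(|\theta_j|-b)_+^2\Big)^{1/2}.$$
This is the distance to a convex set, so it is convex and 1-Lipschitz. Each $\theta_j$ is a polynomial of degree at most $d$ in the signs. Bonami's lemma (O'Donnell, 2014, Chapter 9) gives $\mathbb E\theta_j^4\le9^dv_j^2$, and so
$$\mathbb E\Phi(f)^2\le\sum_{j\notin J}\mathbb E\theta_j^4/b^2\le16\cdot9^d\delta^2/C_1 .$$
Choose $C_1$, depending only on $d$, so that $\mathbb E\Phi(f)\le\rho/8$. For large $\Lambda$, (6) gives $\Phi(f)\le\rho/4$ except with probability $2^{-k-2}$. In that case the indices $j\notin J$ with $|\theta_j|>2b$ carry energy at most $4\Phi(f)^2\le\rho^2/4$.

By a union bound, we can fix one $f$ such that, in every one of the bases,
$$\sum_{j:\,|\theta_j|\le2b}\theta_j^2\ge\rho^2/2 .$$
Since $N^{d+2}\ge n$, we have $nb^2\le C_1$. For the indices in this sum, the events $E_j=\{\theta_j\langle Y,\varphi_j\rangle\le0\}$ are therefore independent, with probabilities bounded below by a constant depending only on $d$. On $E_j$, every $w_j\ge0$ leaves squared error at least $\theta_j^2$ in coordinate $j$.

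The sum of $\theta_j^2\mathbf 1_{E_j}$ over these indices has mean at least $c\rho^2$ and terms at most $4b^2$. By Chernoff's bound it exceeds half its mean except with probability $e^{-c'N^d}$, where $c'$ does not depend on $\Lambda$. For large $\Lambda$, a union bound over the bases leaves failure probability at most $e^{-c'N^d/2}\le e^{-c'nr_k/2}$. ∎

**The lower bound holds for regression with any design.**

Suppose that we observe $y_i=f(x_i)+\xi_i$ for $i\le n$, with independent standard normal noise. The design may be fixed or random, provided that it does not depend on $f$ or on the noise. For $\mathcal B$, assume $\sum_l\varphi_{jl}(x)^2\le C2^j$, as holds for compactly supported wavelets.

**Proposition 9.** *Let $\mathcal F=\mathcal B$ or $\mathcal G$ and $1\le k\le ck_*$. For any $2^k$ linear maps $B_j:\mathbb R^n\to H$, which may depend on the design,*
$$\sup_{f\in\mathcal F}\mathbb E\min_j\|B_jy-f\|^2\ge cr_k .$$

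**Proof.** Condition on the design, draw $f$ as in Lemma 3, and write $r=r_k$. Rescale the maps so that they act on $y/\sqrt n=z+n^{-1/2}\xi$, where $z_i=f(x_i)/\sqrt n$. Both constructions satisfy $\mathbb Ef(x)^2\le C_2r$ at every $x$. So $\|z\|^2\le4C_2r$ with probability at least $3/4$.

Fix $\eta\in(0,1]$ with $2\eta\sqrt{C_2}\le\sqrt{c_1}/3$. Let $V_j$ be spanned by the left singular vectors of $B_j$ with singular value at least $\eta$. With probability at least $3/4$, every $V_j$ of dimension at most $c_1D$ has $\mathrm{dist}(f,V_j)^2>c_1r$. Fix an $f$ for which both events hold, and put $u=c_1nr/18$.

- **Case 1:** $\dim V_j>c_1D$. By (3), the squared error is at least $\eta^2c_1r/4$, except with probability $e^{-u}$.
- **Case 2:** $\dim V_j\le c_1D$. Let $w$ be the unit vector along $(I-P_{V_j})f$, so that $\|B_j^*w\|\le\eta$. Except with probability $e^{-u}$,
$$\langle w,f-B_j(z+n^{-1/2}\xi)\rangle\ge\sqrt{c_1r}-\eta\|z\|-\eta\sqrt{2u/n}\ge\sqrt{c_1r}/3 .$$

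If $k\le c_1k_*/36$, then $u\ge2k$ and $2^ke^{-u}\le1/2$. So with probability at least $1/4$ over $f$ and the noise, all the squared errors are at least $cr$. Averaging over the design finishes the proof. ∎

## References

S. Agapiou and S. Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli*, 30, 2024.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 1993.

L. Birgé and P. Massart. An adaptive compression algorithm in Besov spaces. *Constructive Approximation*, 16, 2000.

L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3, 2001.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

P. S. Dhillon, D. P. Foster, S. M. Kakade and L. H. Ungar. A risk comparison of ordinary least squares vs ridge regression. *Journal of Machine Learning Research*, 14, 2013.

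P. Dolmeta and M. Giordano. Increasing domain asymptotics for covariate-based nonparametric Bayesian intensity estimation with Gaussian and Besov-Laplace priors. arXiv:2605.10225, 2026.

D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 26, 1998.

D. L. Donoho, R. C. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 18, 1990.

M. Giordano, K. Ray and J. Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS*, 2022.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

J. Rousseau and B. Szabó. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Annals of Statistics*, 45, 2017.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48, 2020.

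T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. *ICLR*, 2019.

V. N. Temlyakov. Nonlinear Kolmogorov widths. *Mathematical Notes*, 63, 1998.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics*, 37, 2009.

R. Vershynin. Concentration inequalities for random tensors. *Bernoulli*, 26, 2020.
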